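# Universal transmission spectrum of a chaotic cavity stirred by two external parameters

Claude

*Autonomous unpublished manuscript*

*We ask how well a fixed incoming wave can be transmitted through a chaotic cavity when two parameters of its Hamiltonian are sampled from a large disc. This is governed by the eigenvalues of the parameter average of $t^\dagger t$. We find their limiting distribution for the Gaussian orthogonal and unitary ensembles at the band centre, with independent Gaussian perturbations and infinitely many weak channels with Gaussian couplings. As the radius $Y$ of the disc grows at fixed decay width, the flux is carried by of order $Y^2/\ln Y$ channels. Their rescaled transmissions obey an explicit law, related to the Lambert function, whose support ends at $e=2.718\ldots$ The law is the same for both ensembles and for isolated and overlapping resonances.*

Random matrix theory describes the scattering of waves by chaotic cavities, from microwave resonators to quantum dots [1,2]. In wavefront shaping experiments the incoming wave is itself under control [3]. The quantities of interest are then the eigenvalues of $t^\dagger t$, where $t$ is the transmission matrix, since they determine how much flux a well chosen wave can deliver.

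A real cavity is seldom static. Its walls or stirrers move, and a wave adapted to one configuration deteriorates in another. If the wave cannot be readjusted, the relevant operator is the average of $t^\dagger t$ over the configurations.

Macêdo [4] calculated how the S-matrix of a weakly coupled cavity decorrelates under an external perturbation, extending the theory of Simons and Altshuler [5] to open systems. His universal autocorrelator $I_\beta(x,y)$ has a Lorentzian tail, $I_\beta\sim 1/y^2$, in the rescaled parameter $y$. The same function gives the second moment of the averaged $t^\dagger t$. If $d$ parameters are sampled from a ball of radius $Y$, the tail makes the participation number of this operator grow as $Y$ for $d=1$ and as $Y^2$ for every $d\ge3$. For $d=2$ it grows as $Y^2/\ln Y$, and all scales of separation contribute equally. This observation, which we use only as motivation, suggests that with two parameters the whole spectrum might lose its dependence on the resonance structure. We prove that it does, and we compute the limit.

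The closest work known to us is that of Hsu *et al.* [6]. They studied frequency averages of $t^\dagger t$ in diffusive media by free addition of an effective number of independent matrices. On the mathematical side, products of resolvents are controlled by multi-resolvent local laws [7], also for two different deformations of one Wigner matrix [8]. Loop equations with tree-like leading terms have been developed for band matrices [9]. Those estimates allow the loss of a small power of the matrix size, which would swamp a logarithmic effect. We prove a bound on averages that has no such loss, and we reach narrow resonances through a sum rule special to two parameters. The limiting measure has appeared before in free probability, in a theorem of Sakuma and Yoshida [10] on free multiplicative convolutions.

The model is that of Ref. [4], with two perturbations. Let $X_0,X_1,X_2$ be independent $N\times N$ matrices from the GOE ($\beta=1$) or the GUE ($\beta=2$), with off-diagonal entries of unit variance. For $\mathbf y=(y^{(1)},y^{(2)})$ put

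$$H(\mathbf y)=\sqrt N\,X_0+\sqrt2\,\bigl(y^{(1)}X_1+y^{(2)}X_2\bigr).\tag{1}$$

The mean level spacing at the band centre is $\Delta=\pi$, and each component of $\mathbf y$ is normalized as the variable $y$ of Ref. [4].

Each lead $c=L,R$ has $\Lambda$ channels. Its coupling matrix $W^c$ is real and $N\times\Lambda$, with independent centred Gaussian entries of variance $T^c/4\pi\Lambda$. We write

$$\Sigma_c=\pi W^c(W^c)^{\mathsf T},\qquad \Sigma=\Sigma_L+\Sigma_R,\qquad T=\frac{T^LT^R}{T^L+T^R},\qquad \eta=\frac{T^L+T^R}4 .$$

We let $N,\Lambda\to\infty$ at fixed $T^c>0$. In this limit $T$ is the mean total transmission and $2\eta$ is the decay width. At zero energy the transmission matrix and the averaged operator are

$$t(\mathbf y)=-2\pi i\,(W^R)^{\mathsf T}\bigl(i\Sigma-H(\mathbf y)\bigr)^{-1}W^L,\qquad
\mathcal T=\frac1{\pi Y^2}\int_{|\mathbf y|<Y}t^\dagger t\;d^2y .\tag{2}$$

A normalized incoming wave $v$ has mean transmission $v^\dagger\mathcal Tv$. The matrix $\mathcal T$ refers to a single sample, and angular brackets will denote the ensemble average.

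To formulate the result, put

$$\xi=\frac{Y^2}{1+\eta},\qquad \mathcal N=\frac{2Y^2}{\ln\xi},$$

and let $n(a)$ be the number of eigenvalues of $\mathcal T$ larger than $aT/\mathcal N$. Define $\Phi(a)$ for $0<a<e$ by

$$a=\frac{\sin\theta}{\theta}\,e^{\theta\cot\theta},\qquad \Phi(a)=\frac\theta\pi\,(1-\theta\cot\theta),\qquad 0<\theta<\pi,\tag{3}$$

and put $\Phi(a)=0$ for $a\ge e$.

**Theorem.** *Let $\beta=1$ or $2$. For every $a>0$ and $\delta>0$ there is a $\xi_0$ such that, for all $T^L,T^R,Y>0$ with $\xi\ge\xi_0$,*

$$\limsup_{N,\Lambda\to\infty}\ \mathrm{Prob}\Bigl(\Bigl|\frac{n(a)}{\mathcal N}-\Phi(a)\Bigr|>\delta\Bigr)\le\delta .\tag{4}$$

The statement is uniform in $\eta$, so it includes arbitrarily narrow resonances. The limiting density is $d\nu=-d\Phi=\theta\,da/\pi a$. By Theorem 4.1 of Ref. [10], its moments are the coefficients of the Lambert series,

$$\int a^k\,d\nu=\frac{k^{k-1}}{k!},\qquad k\ge1 .\tag{5}$$

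The first moment equals one, so the channels counted in (4) account for the whole flux $T$. The two ends of the distribution have simple meanings.

(I) For $a\to e$ we have $\Phi\simeq[2(1-a/e)]^{3/2}/3\pi$. Thus for any $\delta>0$ there is a space of incoming waves, of dimension proportional to $\mathcal N$, on which the mean transmission exceeds $(e-\delta)T/\mathcal N$. There is no such space for $(e+\delta)T/\mathcal N$. For comparison, pick a parameter value and one of its eigenchannels with probability proportional to the transmission. This wave achieves $\mathrm{tr}\,\mathcal T^2/\mathrm{tr}\,\mathcal T$ on average, for which the limit law gives $T/\mathcal N$. Optimizing for the whole disc therefore gains a factor $e$.

(II) For $a\to0$ we have $\Phi\simeq\ln(1/a)$. The weak channels are evenly spaced on a logarithmic scale, as in a diffusive wire. In the unstirred cavity, by contrast, the number of eigenvalues above a small threshold grows as its inverse square root.

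We turn to the proof. For $\sigma=\pm1$ let

$$G^\sigma(\mathbf y)=\bigl(i\sigma\eta-H(\mathbf y)\bigr)^{-1},\qquad 
\rho(\mathbf y)=\frac{\eta}{H(\mathbf y)^2+\eta^2}=\frac i2\sum_\sigma\sigma G^\sigma(\mathbf y),\qquad A=\int\rho\,d^2y .$$

Parameter integrals run over the disc, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Since $H(\mathbf y)$ has the law of $(1+2|\mathbf y|^2/N)^{1/2}H(0)$, three known facts hold uniformly in the disc.

(a) For fixed $\eta>0$ and $q\ge1$, the variable $\tilde g=\mathrm{tr}\,G^\sigma+i\sigma$ satisfies $\limsup_N\langle|\tilde g|^q\rangle^{1/q}\le C_q/\eta$ (Ref. [11], Theorem 1.1).

(b) For all $N$, the number of levels in an interval $J$ has variance at most $C\ln(2+|J|)$ (Ref. [12], Theorem 7).

(c) The norm $\|H^{-1}\|$ is tight as $N\to\infty$, because the levels near zero converge to a stationary point process [13].

The argument has five steps.

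**(1) Elimination of the leads.** Let $a_1,a_2,\dots$ be matrices independent of $W=(W^L,W^R)$. Consider the $W$-average of a product of traces $\mathrm{tr}(\Sigma_{c_1}a_1\cdots\Sigma_{c_p}a_p)$. It is obtained by replacing each $\Sigma_c$ by its mean $T^c/4$, up to an error $O(1/\Lambda)$. Indeed, every other Wick pairing loses a free channel index and yields a product of traces of words in the $a_j$ and $a_j^{\mathsf T}$. The constant in the error is polynomial in $|\mathrm{tr}\,a_j|$ and $\|a_j\|_2$ and is independent of $N$.

Fix $\mathbf y$, write $G=G^+$, and put

$$Q=\pi W^{\mathsf T}(i\Sigma-H)^{-1}W,\qquad Q_0=\pi W^{\mathsf T}GW,\qquad \mathcal K=-\pi W^{\mathsf T}H^{-1}W .$$

We have $(1+i\mathcal K)Q=\mathcal K$ and $G+H^{-1}=i\eta H^{-1}G$. Hence

$$(1+i\mathcal K)(Q_0-Q)=i\pi W^{\mathsf T}ZW,\qquad Z=H^{-1}(\eta-\Sigma)G .$$

Since $\mathcal K$ is Hermitian, $\|Q-Q_0\|_2^2\le\mathrm{tr}(\Sigma Z^\dagger\Sigma Z)$. The right side vanishes when $\Sigma$ is replaced by its mean $\eta$. The traces and Hilbert–Schmidt norms of $G$ and $H^{-1}$ are tight, by (a), (c), the identity $\|G\|_2^2=|\mathrm{Im}\,\mathrm{tr}\,G|/\eta$, and the formula for $G+H^{-1}$. So $\|Q-Q_0\|_2\to0$ in probability.

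Define $t_0$ and $\mathcal T_0$ by (2) with $G$ in place of $(i\Sigma-H)^{-1}$. We have $\|t\|\le1$, and $\|t_0\|_2$ has bounded moments. Dominated convergence then gives $\|\mathcal T-\mathcal T_0\|\to0$ in probability.

Next, $\mathrm{tr}\,\mathcal T_0^k$ is a parameter average of the trace of a product of $k$ factors $4\Sigma_LG^\dagger\Sigma_RG$. Replacing each $\Sigma_c$ by its mean turns such a factor into $T\rho$. The Wick estimate therefore shows that

$$\mathrm{tr}\,\mathcal T_0^k-\mathrm{tr}\,(TA/\pi Y^2)^k\to0$$

in mean square for every $k\ge1$. Both matrices are positive and have tight traces, so polynomial approximation extends this from powers to continuous functions vanishing near zero.

Let $n_A(a)$ be the number of eigenvalues of $A$ above $a\frac\pi2\ln\xi$. We conclude that, for $a'<a<a''$, the inequalities $n_A(a'')\le n(a)\le n_A(a')$ hold with probability tending to one. As $\Phi$ is continuous, it suffices to prove (4) for $n_A$.

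**(2) Loop equations.** Fix $k$ labelled points in the disc. A *monomial* $F$ is a product of factors $\tilde g$ and of traces of $p\ge2$ resolvents. Each resolvent is taken at one of the points, with either sign. The weight $\omega$ of $F$ is the number of factors $\tilde g$ plus the sum of $p-1$ over the traces.

We use $\simeq$ and $\lesssim$ for relations that hold up to terms vanishing as $N\to\infty$, uniformly in the disc at fixed $\eta$ and $Y$. For $\eta\ge1$, fact (a) and the bound $|\mathrm{tr}\,G_1\cdots G_p|\le\eta^{2-p}\|G_1\|_2\|G_2\|_2$ give

$$\langle|F|\rangle\lesssim C\eta^{-\omega}.\tag{6}$$

Write $F=\mathrm{tr}(G_1\cdots G_p)F_0$, where $G_l$ has point $\mathbf y_l$ and sign $\sigma_l$. Gaussian integration by parts gives

$$\bigl\langle\mathrm{tr}\bigl(H(\mathbf y)G_1\cdots G_p\bigr)F_0\bigr\rangle=\sum_l(N+2\,\mathbf y\cdot\mathbf y_l)\,\langle\mathcal C_lF\rangle ,\tag{7}$$

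where $l$ runs over all resolvents in $F$. For $l\le p$,

$$\mathcal C_lF=\bigl[\mathrm{tr}(G_1\cdots G_l)\,\mathrm{tr}(G_l\cdots G_p)+\delta_{\beta1}\,\mathrm{tr}(G_l\cdots G_1G_l\cdots G_p)\bigr]F_0 .$$

If $l$ lies in another factor $\mathrm{tr}(G_lw)$, with $w$ empty for a factor $\tilde g$, then $\mathcal C_l$ replaces the two factors by

$$\mathrm{tr}(G_1\cdots G_pG_lwG_l)+\delta_{\beta1}\,\mathrm{tr}(G_p\cdots G_1G_lwG_l).$$

For $l=1$ and $l=p$ we write the single-resolvent trace as $-i\sigma_l+\tilde g$, so that $\mathcal C_lF=-i\sigma_lF+\mathcal C_l'F$. For all other $l$ we put $\mathcal C'_l=\mathcal C_l$.

Take $\mathbf y=\mathbf y_1$ in (7). The left side is bounded in $N$, because $H(\mathbf y_1)G_1=i\sigma_1\eta G_1-1$. Thus $\sum_l\langle\mathcal C_lF\rangle\simeq0$. If $\sigma_1=\sigma_p=\sigma$, this reads

$$2i\sigma\langle F\rangle\simeq\sum_l\langle\mathcal C_l'F\rangle .\tag{8}$$

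If $\sigma_1=-\sigma_p=\sigma$, subtract (7) at $\mathbf y_p$ from (7) at $\mathbf y_1$. Using $\sum_l\langle\mathcal C_lF\rangle\simeq0$ again, we may replace the coefficient $2(\mathbf y_1-\mathbf y_p)\cdot\mathbf y_l$ by

$$c_l=|\mathbf y_l-\mathbf y_p|^2-|\mathbf y_l-\mathbf y_1|^2 .$$

The result is

$$2i\sigma\langle F\rangle\simeq D(\mathbf y_1,\mathbf y_p)\Bigl[\langle F^{(1)}\rangle-\langle F^{(p)}\rangle+\sum_lc_l\langle\mathcal C'_lF\rangle\Bigr],\qquad D(\mathbf y,\mathbf y')=\frac1{\eta+|\mathbf y-\mathbf y'|^2}.\tag{9}$$

Here $F^{(j)}$ is $F$ with $G_j$ deleted. When $p=2$, the remaining trace is again written as a constant plus $\tilde g$.

Call a term on the right of (8) or (9) *regular* if it is a deletion that creates no $\tilde g$, or a splitting into two traces with $1<l<p$. A regular deletion lowers $\omega$ by one, and a splitting preserves it. Every irregular term in $\mathcal C'_lF$ has weight at least $\omega+1$. An irregular deletion preserves $\omega$ but carries the coefficient $D\le1/\eta$. Each regular step lowers $2\omega$ minus the number of traces, so only boundedly many can occur in succession.

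Suppose that $F$ has no factor $\tilde g$. Iterating with regular terms alone gives a function that is homogeneous of degree $-\omega$ under $(\eta,\mathbf y_j)\to(\kappa\eta,\sqrt\kappa\,\mathbf y_j)$. By (6), it gives the leading term of $\langle F\rangle$ as $\kappa\to\infty$, whichever adjacent pair is used as $(G_p,G_1)$ at each step. It is therefore independent of these choices. In particular it equals $\prod M$, the product over the traces of a cyclic function $M$ of words, with $M(G^\sigma)=-i\sigma$. Abbreviating words by their indices, we have for equal and opposite end signs respectively

$$2i\sigma_1M(1\ldots p)=\sum_{1<l<p}M(1\ldots l)\,M(l\ldots p),\tag{10}$$

$$2i\sigma_1M(1\ldots p)=D(\mathbf y_1,\mathbf y_p)\Bigl[M(2\ldots p)-M(1\ldots p-1)+\sum_{1<l<p}c_l\,M(1\ldots l)\,M(l\ldots p)\Bigr].\tag{11}$$

**(3) A bound for distant points.** For $u>0$, let $\Gamma_u$ be the graph on the $k$ labelled points that joins those at squared distance at most $u$. Let $r_u(F)$ be the decrease in its number of components when we also join all points that occur in a common trace of $F$. Put

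$$b(F)=\exp\Bigl(-\int_\eta^\infty r_u(F)\,\frac{du}u\Bigr),\qquad B(F)=\eta^{-\omega}\,b(F).$$

We claim that, if $F$ has no factor $\tilde g$,

$$\Bigl|\prod M\Bigr|\le CB(F),\qquad\Bigl|\langle F\rangle-\prod M\Bigr|\lesssim C_\alpha\frac{B(F)}\eta .\tag{12}$$

The first bound holds for all $\eta$, and the second for $\eta\ge1$ and $Y^2\le\eta^\alpha$, with any fixed $\alpha\ge1$. The constants depend only on $\alpha$, $k$ and the number of resolvents.

To prove this, always apply (8) or (9) to an adjacent pair whose points are farthest apart, among all adjacent pairs in all traces of the current monomial $F$. Put $u_0=\eta+|\mathbf y_1-\mathbf y_p|^2$. Then $r_u(F)=0$ for $u\ge u_0$. We show that each resulting term $cF'$ satisfies

$$|c|B(F')\le CB(F)\quad\text{if regular},\qquad |c|B(F')\le C\eta^{-1}B(F)\quad\text{if irregular}.\tag{13}$$

For a deletion, the connections made by $F$ are restored by adding the single edge between $\mathbf y_1$ and $\mathbf y_p$. Hence $r_u(F')\ge r_u(F)-1$, and so $b(F')\le b(F)u_0/\eta$. Since $|c|=1/2u_0$, we obtain (13).

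The terms of $\mathcal C'_lF$ destroy no connection, so $b(F')\le b(F)$. In view of their weights, it suffices to show that $|c|\,b(F')\le Cb(F)$. This is immediate for (8). For (9), put $\zeta=|\mathbf y_l-\mathbf y_1|$. Then $|c|\le1+\zeta/\sqrt{u_0}$, which is bounded unless $\zeta^2>k^2u_0$. In that case $\mathbf y_1$ and $\mathbf y_l$ lie in different components of $\Gamma_u$ for $u_0\le u<\zeta^2/k^2$, while $F'$ connects them. Thus $r_u(F')\ge1=r_u(F)+1$ in this range, and $b(F')\le b(F)k^2u_0/\zeta^2$. This proves (13).

Now iterate, stopping a branch when no trace is left or when it has taken $\lceil\alpha k\rceil+1$ irregular steps. The number of branches is bounded. The purely regular branches sum to $\prod M$, and (13) gives the first bound in (12).

At the end of any other branch we use (6), in the form $\langle|F'|\rangle\lesssim CB(F')/b(F')$. If no trace is left, then $b(F')=1$, and at least one factor $\eta^{-1}$ has been gained. Otherwise $1/b(F')\le(4\eta^\alpha)^k$, and a factor $\eta^{-\alpha k-1}$ has been gained. This proves (12).

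We need two cases. If $F$ is one trace in which each point occurs once, $r_u(F)$ is the number of edges of a minimal spanning tree whose squared length exceeds $u$. Therefore

$$B(F)\le C\sum_{\text{spanning trees}}\ \prod_{\text{edges }ij}D(\mathbf y_i,\mathbf y_j).\tag{14}$$

If $F$ is a product of two such traces on disjoint sets of labels, the same count omits one edge of the minimal spanning tree, the shortest one between the two sets. Then (14) holds with spanning forests of two components.

Put $\lambda=\ln(Y^2/\eta)$ and assume $\lambda\ge1$. Integrating an edge gives $O(\lambda)$, and each component gives a factor $\pi Y^2$. Extend $M$ by multilinearity to words in $\rho$ and $A$. For $k\ge2$ and under the conditions of (12), the first two moments of $\mathrm{tr}\,A^k$ then give

$$\bigl\langle\bigl|\mathrm{tr}\,A^k-M(A^k)\bigr|^2\bigr\rangle\lesssim C_{k,\alpha}\,Y^4\lambda^{2k-2}/\eta .\tag{15}$$

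**(4) The moments.** By (10) and (11), $M$ is invariant under translation of all points. Reversing all signs multiplies it by $(-1)^p$ on a word of length $p$.

The identity $\partial_\eta G_j=-i\sigma_jG_j^2$, in integrated form, passes to the limit $\kappa\to\infty$ that defines $M$. Apply (10) to the word $G_jG_{j+1}\cdots G_{j-1}G_j$, with indices read cyclically, and sum over $j$. This gives

$$-\partial_\eta M(1\ldots k)=\sum_{j<l}M(j\ldots l)\,M(l\ldots j).$$

Define

$$f_k(\mathbf y)=M(\rho(\mathbf y)A^{k-1}),\qquad \phi_k=\frac{M(A^k)}{\pi Y^2},\qquad K_j^{\sigma\tau}(\mathbf y,\mathbf y')=M\bigl(G^\sigma(\mathbf y)A^jG^\tau(\mathbf y')\bigr).$$

By homogeneity $\phi_k$ depends only on $\lambda$, and $\phi_1=1$. The derivative formula becomes

$$-\partial_\eta M(A^k)=-\frac k8\sum_{j+j'=k-2}\ \sum_{\sigma,\tau}\sigma\tau\iint K_j^{\sigma\tau}(\mathbf y,\mathbf y')\,K_{j'}^{\tau\sigma}(\mathbf y',\mathbf y)\,d^2y\,d^2y' .\tag{16}$$

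Write $D=D(\mathbf y,\mathbf y')$, $h=\ln(2+|\mathbf y-\mathbf y'|^2/\eta)$ and $c(\mathbf v)=|\mathbf v-\mathbf y'|^2-|\mathbf v-\mathbf y|^2$. Then

$$\int D(\mathbf y,\mathbf v)D(\mathbf v,\mathbf y')\,d^2v\le CDh,\qquad\int|c(\mathbf v)|\,D(\mathbf y,\mathbf v)D(\mathbf v,\mathbf y')\,d^2v\le Ch .\tag{17}$$

To check these, assume by symmetry that $\mathbf v$ is nearer to $\mathbf y$. Split the integral at $|\mathbf v-\mathbf y|=2|\mathbf y-\mathbf y'|$, and use $|c(\mathbf v)|\le|\mathbf y-\mathbf y'|\,(2|\mathbf v-\mathbf y|+|\mathbf y-\mathbf y'|)$.

Since $h\le C\lambda$, Eqs. (12), (14) and (17) give $|K_j^{\sigma\tau}|\le C\lambda^jD$ and $|f_k|\le C\lambda^{k-1}$. Insert the first bound in the sums over $l$ in (10) and (11), and apply (17). The sign symmetry gives $M(G^\sigma(\mathbf y)A^j)=-i\sigma f_{j+1}(\mathbf y)$, so we find

$$K_j^{\sigma\sigma}=O(\lambda^{j-1}Dh),\qquad K_j^{\sigma,-\sigma}=\tfrac12D\,\bigl[f_{j+1}(\mathbf y)+f_{j+1}(\mathbf y')\bigr]+O(\lambda^{j-1}Dh).\tag{18}$$

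The function $f_k$ is nearly constant. Indeed, the integrals defining $f_k(\mathbf y)$ and $f_k(0)$ coincide when restricted to discs of radius $Y-|\mathbf y|$ about $\mathbf y$ and about $0$. In the remaining region every tree in (14) has an edge of length at least $(Y-|\mathbf y|)/k$. Integrating that edge gives $O(h_0(\mathbf y))$ in place of $O(\lambda)$, where $h_0(\mathbf y)=\ln[2Y/(Y-|\mathbf y|)]$. The disc averages of $h_0$ and $h_0^2$ are constants, and $\phi_k$ is the disc average of $f_k$. Hence

$$f_k(\mathbf y)=\phi_k+O\bigl(\lambda^{k-2}h_0(\mathbf y)\bigr).\tag{19}$$

We substitute (18) and (19) in (16) and use

$$\iint D^2=\frac{\pi^2Y^2}\eta\bigl(1+O(\lambda^{-1})\bigr),\qquad\iint D^2\,\bigl(h+h_0(\mathbf y)+h_0(\mathbf y')\bigr)^2\le\frac{CY^2}\eta .$$

In terms of $s=\pi\lambda/2$, the result is

$$\frac{d\phi_k}{ds}=\frac k2\sum_{j=1}^{k-1}\phi_j\,\phi_{k-j}+O(s^{k-3}),\qquad k\ge2 .\tag{20}$$

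By induction, $\phi_k/s^{k-1}$ converges as $s\to\infty$ to a limit $\mu_k$. The limits satisfy $\mu_1=1$ and $(k-1)\mu_k=\frac k2\sum_j\mu_j\mu_{k-j}$. The classical identity

$$\sum_{j=1}^{k-1}\binom kj\,j^{\,j-1}(k-j)^{k-j-1}=2(k-1)k^{k-2}$$

shows that $\mu_k=k^{k-1}/k!$, in agreement with (5).

Now let $N\to\infty$ and then $\lambda\to\infty$, subject to $Y^2\le\eta^\alpha$ with $\eta\ge1$. This forces $\eta\to\infty$. By (15), $(s/\pi Y^2)\,\mathrm{tr}(A/s)^k\to\mu_k$ in probability for every $k\ge2$. The finite measure $a^2d\nu$ has compact support and no atoms. The method of moments therefore yields, for each $a>0$,

$$\frac s{\pi Y^2}\,\#\{\text{eigenvalues of }A\text{ above }as\}\to\Phi(a)\quad\text{in probability}.\tag{21}$$

**(5) Narrow resonances.** It remains to remove the restriction $Y^2\le\eta^\alpha$. Fix $0<\epsilon<1/2$, put $\eta'=\max(\eta,\xi^\epsilon)$, and let $A'$ be $A$ with width $\eta'$. Then $\xi^{1-\epsilon}\le Y^2/\eta'\le2\xi$. For large $\xi$, Eq. (21) thus applies to $A'$ with $\alpha=2+1/\epsilon$. If $\eta'=\eta$ there is nothing more to prove, so suppose that $\eta<\eta'=\xi^\epsilon$.

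We have $A-A'=\int\psi'(H(\mathbf y))\,d^2y$, where $\psi(E)=\arctan(E/\eta)-\arctan(E/\eta')$. Let $X$ and $X'$ be standard GOE or GUE matrices with correlation coefficient $\kappa\in[0,1]$, and put

$$\Psi(\kappa)=\bigl\langle\mathrm{tr}\,\psi'(\sqrt NX)\,\psi'(\sqrt NX')\bigr\rangle .$$

Conditioning on the common Gaussian part of $X$ and $X'$ shows that $\Psi\ge0$. The Gaussian covariance identity gives

$$\frac{2N}\beta\int_0^1\Psi(\kappa)\,d\kappa=\mathrm{Var}\;\mathrm{tr}\,\psi(\sqrt NX).\tag{22}$$

This is an integrated form of the current–density relation of Ref. [14].

Write $H(\mathbf y)=(N+2|\mathbf y|^2)^{1/2}\,\hat{\mathbf n}\cdot(X_0,X_1,X_2)$, with $\hat{\mathbf n}(\mathbf y)$ on the unit sphere $S^2$. The prefactor may be replaced by $\sqrt N$. By (a) and the bound $|E\psi''(E)|\le C_{\eta,\eta'}/(1+E^2)$, this changes $\psi'(H)$ by a matrix whose Hilbert–Schmidt norm tends to zero in mean square.

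The correlation coefficient between two parameter values is $\kappa=\hat{\mathbf n}\cdot\hat{\mathbf n}'$. Moreover $d^2y'=\frac N2(1+O(1/N))\,d\hat{\mathbf n}'$. On $S^2$ the area element, integrated over the azimuth, is exactly $2\pi\,d\kappa$. Hence (22) gives

$$\bigl\langle\|A-A'\|_2^2\bigr\rangle\lesssim\pi Y^2\cdot\frac{\pi\beta}2\,\mathrm{Var}\;\mathrm{tr}\,\psi(\sqrt NX).\tag{23}$$

If $z$ is a standard Cauchy variable, $\mathrm{tr}\,\psi$ is $\pi$ times the $z$-average of the signed number of levels between $\eta z$ and $\eta'z$. By (b) and Jensen's inequality, its variance is at most $C\ln(2+\eta')$, uniformly in $\eta$. For large $\xi$ we obtain

$$\langle\|A-A'\|_2^2\rangle\lesssim C\epsilon\,Y^2\ln\xi ,$$

with $C$ independent of $\epsilon$. The expected number of eigenvalues of $A-A'$ that exceed $\epsilon^{1/4}\frac\pi2\ln\xi$ in modulus is therefore at most $C\epsilon^{1/2}\mathcal N$.

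By Weyl's inequalities, $n_A(a)$ lies between $n_{A'}(a+\epsilon^{1/4})$ and $n_{A'}(a-\epsilon^{1/4})$, up to that number. The ratio $\ln(Y^2/\eta')/\ln\xi$ lies between $1-\epsilon$ and $1+o(1)$. Letting $\xi\to\infty$ and then $\epsilon\to0$, we obtain (4) from (21) and the continuity of $\Phi$. ∎

Equation (23) explains the independence of the decay width. With two parameters, the effect of changing the width is bounded by a number variance. Level repulsion makes this variance logarithmic, so the scales below $\xi^\epsilon$ contribute only a fraction of order $\epsilon$ to the second moment. In this sense the link between the Lorentzian tail and logarithmic repulsion, noted in Ref. [4], is an exact sum rule.

The theorem does not exclude $o(\mathcal N)$ eigenvalues above the edge. For the single largest eigenvalue it gives the lower bound $(e-o(1))T/\mathcal N$, and we have not proved a matching upper bound. It would also be interesting to study the eigenvectors. Overlaps whose square falls off as $|\mathbf y|^{-2}$ in two dimensions are marginal in the sense of Levitov [15], which suggests that the optimal waves are multifractal in parameter space.

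In conclusion, we have determined the transmission spectrum of a Gaussian chaotic cavity with many weak channels, averaged over a large disc of two external parameters. For $Y^2\gg1+\eta$ it is described by the single function (3), with or without time reversal symmetry and at any decay width. A microwave cavity with two independent stirrers would be a natural setting for a test, provided that many more than $\mathcal N$ channels are controlled and that $\ln\xi$ can be made large.

---

[1] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] Y. V. Fyodorov and D. V. Savin, *Random matrix theory for chaotic wave scattering and transport*, arXiv:2606.10957.

[3] S. Rotter and S. Gigan, *Light fields in complex media: mesoscopic scattering meets wave control*, arXiv:1702.05395.

[4] A. M. S. Macêdo, *Parametric S-matrix fluctuations in quantum theory of chaotic scattering*, Phys. Rev. E **50**, R659 (1994).

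[5] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[6] C. W. Hsu, A. Goetschy, Y. Bromberg, A. D. Stone and H. Cao, *Broadband coherent enhancement of transmission and absorption in disordered media*, arXiv:1509.03199.

[7] G. Cipolloni, L. Erdős and D. Schröder, *Thermalisation for Wigner matrices*, arXiv:2102.09975; *Optimal multi-resolvent local laws for Wigner matrices*, arXiv:2112.13693.

[8] G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, *Eigenvector decorrelation for random matrices*, arXiv:2410.10718.

[9] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718; L. Erdős and V. Riabov, *The zigzag strategy for random band matrices*, arXiv:2506.06441.

[10] N. Sakuma and H. Yoshida, *New limit theorems related to free multiplicative convolution*, arXiv:1103.6156.

[11] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. **390**, 1017 (2022).

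[12] J. Najnudel and B. Virág, *Uniform point variance bounds in classical beta ensembles*, arXiv:1904.00858.

[13] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[14] N. Taniguchi, B. S. Shastry and B. L. Altshuler, Phys. Rev. Lett. **75**, 3724 (1995).

[15] L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990).
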